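# A Short Proof of the Oracle Inequality for Cross-Validation with a Bounded Estimated Loss, and for the Adaptive Epsilon-Net Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Laan and Dudoit (2003) established a finite sample oracle inequality for cross-validation when the loss depends on an estimated nuisance parameter, and applied it to an adaptive epsilon-net estimator. We prove both results from one elementary exponential moment bound. We apply it to the estimated loss, with a parameter chosen from the training sample, so that the nuisance error needs no empirical process argument of its own. There are no tail probabilities to bound or integrate.

We assume the original variance condition and a two-sided bound on the loss differences at both the limiting and the estimated nuisance parameter. The nuisance bias is measured in absolute value. Examples show that the original inequality is false without these conventions. Under them we recover its constants and improve a factor $\log K$ to $\sqrt{\log K}$, where $K$ is the number of candidates.

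## 1 Introduction

### 1.1 The selection problem.

Let $O_1,\dots,O_n$ be independent with distribution $P_0$, and write $Pg=\int g\,dP$. A parameter $\psi_0\in\Psi$ is identified through a loss $L(O,\psi\mid\eta_0)$, where the nuisance parameter $\eta_0$ may be unknown. The excess risk of $\psi$ is
$$d(\psi)=P_0\{L(\cdot,\psi\mid\eta_0)-L(\cdot,\psi_0\mid\eta_0)\}.$$

A cross-validation scheme is a random vector $S\in\{0,1\}^n$, independent of the data, with exactly $m=np\ge1$ ones. The ones mark the validation sample, whose empirical distribution is $P^1$. The remaining observations form the training sample. From it we compute candidates $\hat\psi_1,\dots,\hat\psi_K\in\Psi$ and a nuisance estimate $\hat\eta$. The true and estimated loss differences are
$$f_k=L(\cdot,\hat\psi_k\mid\eta_0)-L(\cdot,\psi_0\mid\eta_0),\qquad h_k=L(\cdot,\hat\psi_k\mid\hat\eta)-L(\cdot,\psi_0\mid\hat\eta).$$
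Let $E_S$ denote the average over splits with the data held fixed, and put
$$C_k=E_SP^1h_k,\qquad D_k=E_SP_0f_k,\qquad \beta_k=E_SP_0(h_k-f_k).$$

The cross-validation selector $\hat k$ minimizes $C_k$. It can be computed because the term involving $\psi_0$ is the same for all $k$. The benchmark selector $\tilde k$ minimizes $D_k$. All maps are assumed measurable, and ties are broken by a fixed rule. The problem is to compare
$$\hat r^2=ED_{\hat k}\qquad\text{with}\qquad \tilde r^2=ED_{\tilde k}.$$

### 1.2 Earlier work.

Van der Laan and Dudoit (2003), cited below as LD, make this comparison in their Theorem 1. Their Theorem 9, on the adaptive epsilon-net estimator, applies it twice; see also van der Laan, Dudoit and van der Vaart (2006). LD treat two empirical processes, one indexed by the $f_k$ and one by the $h_k-f_k$, using Bernstein's inequality, union bounds and tail integration. Díaz, Savenkov and Ballman (2018) keep this division, using a lemma of LD for the first process and a separate maximal inequality for the second.

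Shorter arguments are available when the loss is known. Van der Vaart, Dudoit and van der Laan (2006) reduce the problem to maximal inequalities for shifted empirical processes, and also allow unbounded losses. Blanchard and Massart (2006) treat a single split by Bernstein's inequality. The PAC-Bayesian literature obtains bounds in expectation directly from exponential moments and Jensen's inequality (Zhang, 2006; Catoni, 2007; Alquier, 2024, Section 4).

We borrow the following ideas.

- Shifting the empirical process by a multiple of the risk is used by LD and by Györfi et al. (2002, Chapter 7).
- Lemma 1 is the standard exponential moment argument for a maximum (Boucheron, Lugosi and Massart, 2013, Section 2.5). For a known loss and one split, our proof is essentially the PAC-Bayesian argument for a finite class.
- Working with the estimated loss after conditioning on the training sample is familiar from Foster and Syrgkanis (2023), Lan and Syrgkanis (2024) and L. van der Laan (2026).
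- A variance condition with an additive error appears in Mehta (2017).

Our contribution is the choice (3) below. It lets the short argument for a known loss prove the whole inequality, with the nuisance terms and constants of LD. The second empirical process disappears, together with its tail integral. The nuisance error enters the stochastic argument through one variance inequality. None of the results cited above is used as an input to the proofs.

### 1.3 Organization.

Section 2.1 contains the complete proof of the oracle inequality. The rest of Section 2 treats general losses and asymptotics. Section 3 deduces the result for the adaptive epsilon-net estimator and checks the constants against those of LD. Section 4 shows why our conventions on the assumptions are needed.

## 2 Finite sample results for the cross-validation selector

### 2.1 Quadratic loss function.

As in LD, "quadratic" refers only to the variance condition A3.

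**Theorem 1.**

**Assumptions.** There are constants $0<M,M_2<\infty$ such that, almost surely and for every $k$:

A1. $d(\psi)\ge0$ for all $\psi\in\Psi$.

A2. $|f_k|\le M$ and $|h_k|\le M$, $P_0$-almost everywhere.

A3. $\operatorname{Var}_{P_0}f_k\le M_2P_0f_k$.

**Definitions.** Let
$$t=\frac{\log K}{m},\qquad r_1=\max\left(\frac{|E\beta_{\hat k}|}{\hat r},\frac{|E\beta_{\tilde k}|}{\tilde r}\right),\qquad \sigma=\max_k\sqrt{P_0(h_k-f_k)^2},\qquad r_2=E\sigma .$$
Here $0/0=0$, and the bounds are vacuous if $r_1=\infty$. For $\delta>0$ let
$$\gamma=\frac{4M}{3}+\frac{2M_2(1+\delta)}{\delta},\qquad e_n(\delta)=(1+2\delta)\tilde r^2+(1+\delta)\left\{r_1\tilde r+2\gamma t+4r_2\sqrt{2t}\right\}.$$

**Finite Sample Result.** For every $\delta>0$,
$$\hat r^2\le(1+\delta)r_1\hat r+e_n(\delta).\tag{1}$$
Consequently
$$\hat r^2\le\left\{\frac{(1+\delta)r_1+\sqrt{(1+\delta)^2r_1^2+4e_n(\delta)}}{2}\right\}^2\equiv F(\tilde r^2,r_1,r_2,t).\tag{2}$$

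The proof uses one lemma.

**Lemma 1.** Let $g_1,\dots,g_K$ be fixed functions with $|g_k|\le M$, and let $P_m$ be the empirical distribution of $m$ independent observations from $P_0$. If $0<\lambda\le 3/(4M)$, then
$$E\max_k\left\{(P_0-P_m)g_k-\lambda\operatorname{Var}_{P_0}g_k\right\}\le\frac{\log K}{\lambda m}.$$

**Proof.** Since $j!\ge2\cdot3^{j-2}$ for $j\ge2$, the exponential series gives $e^x\le1+x+x^2$ for $|x|\le3/2$. Hence
$$P_0e^{\lambda(P_0g_k-g_k)}\le1+\lambda^2\operatorname{Var}_{P_0}g_k\le e^{\lambda^2\operatorname{Var}_{P_0}g_k}.$$
Write $X_k$ for the expression in braces. By independence, $Ee^{\lambda mX_k}\le1$. Jensen's inequality now gives $e^{\lambda mE\max_kX_k}\le\sum_kEe^{\lambda mX_k}\le K$. $\square$

**Proof of Theorem 1.** The case $K=1$ is trivial, so let $t>0$. Put $\theta=\delta/(1+\delta)$ and
$$U_\pm=\max_k\{\pm(P_0-P^1)h_k-\theta P_0f_k\}.$$
Condition on $S$ and the training sample. This fixes $f_k$, $h_k$ and $\sigma$, while the validation observations remain independent with distribution $P_0$. Choose
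$$\frac1\lambda=\gamma+\sigma\sqrt{2/t}.\tag{3}$$
Then $\lambda\le3/(4M)$, and by A3,
$$\lambda\operatorname{Var}_{P_0}h_k\le2\lambda M_2P_0f_k+2\lambda\sigma^2\le\theta P_0f_k+\sigma\sqrt{2t}.$$
Lemma 1, applied to $g_k=\pm h_k$, therefore bounds the conditional mean of $U_\pm$ by $t/\lambda+\sigma\sqrt{2t}=\gamma t+2\sigma\sqrt{2t}$. Thus
$$EU_\pm\le\gamma t+2r_2\sqrt{2t}.\tag{4}$$

Since $E_SP_0h_k=D_k+\beta_k$, the definitions of $U_\pm$ and $\hat k$ give, for every data set,
$$(1-\theta)D_{\hat k}+\beta_{\hat k}-E_SU_+\ \le\ C_{\hat k}\ \le\ C_{\tilde k}\ \le\ (1+\theta)D_{\tilde k}+\beta_{\tilde k}+E_SU_-.\tag{5}$$
Take expectations, insert (4) and $E\beta_{\tilde k}-E\beta_{\hat k}\le r_1(\tilde r+\hat r)$, and multiply by $1+\delta$. This gives (1). Solving the quadratic inequality in $\hat r$ gives (2). $\square$

The proof did not use the optimality of $\tilde k$. The theorem therefore holds with any data-dependent index as benchmark.

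### 2.2 General loss function.

**Theorem 2.**

**Assumptions.** A1 and A2.

**Finite Sample Result.** We have $\hat r^2\le\tilde r^2+r_1(\hat r+\tilde r)+4M\sqrt t$. Consequently
$$\hat r^2\le\left\{\frac{r_1+\sqrt{r_1^2+4(\tilde r^2+r_1\tilde r+4M\sqrt t)}}{2}\right\}^2\equiv G(\tilde r^2,r_1,t).$$

**Proof.** It suffices to show that $EE_SP_0(h_{\hat k}-h_{\tilde k})\le4M\sqrt t$. This is trivial if $t=0$. It also holds if $t\ge1/4$, because the left side is at most $2M$. Otherwise apply Lemma 1 conditionally, with $\lambda=\sqrt t/M$ and $\operatorname{Var}_{P_0}h_k\le M^2$, to obtain
$$E\max_k\{\pm(P_0-P^1)h_k\}\le2M\sqrt t.$$
Now use (5) with $\theta=0$. $\square$

### 2.3 Asymptotic implications.

**Corollary 1.** Assume A1–A3 with $M,M_2$ independent of $n$, and let $K\ge2$. Put $\rho_n=\max(t,r_1^2,r_2^2)$. For each fixed $\delta>0$,
$$\hat r^2\le(1+2\delta)\tilde r^2+O\left(t+r_2\sqrt t+r_1^2+r_1\tilde r\right).\tag{6}$$

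**Optimal rate.** If $\rho_n=O(\tilde r^2)$, then $\hat r^2=O(\tilde r^2)$.

**Asymptotic equivalence.** If $\rho_n=o(\tilde r^2)$, then $\hat r^2/\tilde r^2\to1$. Let $R_n$ be the expected minimum excess risk of the $K$ estimators trained on the whole sample. If also $R_n/\tilde r^2\to1$, then $\hat r^2/R_n\to1$.

**Equivalence in probability.** Suppose $D_{\tilde k}>0$ with probability tending to one, and
$$t+r_2^2+|\beta_{\hat k}-\beta_{\tilde k}|=o_P(D_{\tilde k}).\tag{7}$$
Then $D_{\hat k}/D_{\tilde k}\to1$ in probability. Condition (7) holds if $\rho_n=o_P(D_{\tilde k}^2)$. For known $\eta_0$ it reduces to $t=o_P(D_{\tilde k})$.

**Proof.** Put $b=(1+\delta)r_1$. By (2), $\hat r\le b+\sqrt{e_n(\delta)}$, so (1) gives $\hat r^2\le e_n(\delta)+b^2+b\sqrt{e_n(\delta)}$. Since
$$\sqrt{e_n(\delta)}=O\left(\tilde r+r_1+(t+r_2\sqrt t)^{1/2}\right),$$
this proves (6). The assertions about expectations follow because $\hat r\ge\tilde r$ and $\delta$ is arbitrary.

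Next apply (4) with the additional candidate $\psi_0$, for which $f=h=0$. As $\log(K+1)\le2\log K$, we get $E\max(U_\pm,0)=O(t+r_2^2)$. Markov's inequality, (5) and (7) yield
$$1\le D_{\hat k}/D_{\tilde k}\le1+2\delta+o_P(1)$$
for every $\delta>0$. The sufficient condition for (7) follows from $\max_k|\beta_k|\le E_S\sigma=O_P(r_2)$ and $D_{\tilde k}\le M$. $\square$

## 3 Finite sample result for the adaptive epsilon-net estimator

### 3.1 The estimator and its risk.

Let $\mathcal A_n$ be a set of $K$ pairs $a=(s,\epsilon)$. For each pair, let $\Psi_a$ be a fixed finite $\epsilon$-net of a subspace $\Psi_s\subset\Psi$. Put
$$N_a=|\Psi_a|,\qquad B_0(a)=\min_{\psi\in\Psi_a}d(\psi).$$
On a training sample of size $n(1-p)$, the estimator $\hat\psi_a$ selects a point of $\Psi_a$ by an inner cross-validation with validation size $m^*=n(1-p)p^*$. If $\eta_0$ is known, we take $p^*=1$, which gives empirical risk minimization over $\Psi_a$. The outer cross-validation then selects $a$.

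**Theorem 3.**

**Assumptions.** A1–A3 hold at every point of the nets, for both the inner and the outer nuisance estimates.

**Definitions.** The quantities $\hat r,\tilde r,r_1,r_2$ refer to the outer selection. The quantities $r_1^*(a),r_2^*(a)$ are the values of $r_1,r_2$ for the inner selection over $\Psi_a$.

**Finite Sample Result.** For every $\delta>0$,
$$\hat r^2\le F\left(\tilde r^2,r_1,r_2,\frac{\log K}{np}\right),\qquad \tilde r^2\le\min_{a\in\mathcal A_n}F\left(B_0(a),r_1^*(a),r_2^*(a),\frac{\log N_a}{m^*}\right).\tag{8}$$
In particular, for known $\eta_0$ and with $c_0=(1+\delta)\gamma$,
$$\hat r^2\le(1+2\delta)\min_{a\in\mathcal A_n}\left\{(1+2\delta)B_0(a)+\frac{2c_0\log N_a}{n(1-p)}\right\}+\frac{2c_0\log K}{np}.\tag{9}$$
Without A3, both inequalities in (8) hold with $G$ in place of $F$ and the third argument omitted.

**Asymptotic Implication.** Under A1–A3 with fixed constants and $K\ge2$, Corollary 1 applies to the outer selection.

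**Proof.** The first inequality is Theorem 1 for the candidates $\hat\psi_a$. For the second, note that
$$\tilde r^2=E\min_aD_a\le\min_aEd(\hat\psi_a).$$
Given $S$, the training sample consists of $n(1-p)$ independent observations from $P_0$. Apply Theorem 1 to this sample, with the points of $\Psi_a$ as constant candidates. The expected excess risks of its two selectors are $Ed(\hat\psi_a)$ and $B_0(a)$, which proves (8). For known $\eta_0$, all nuisance terms vanish and we obtain (9). Without A3, use Theorem 2 at both steps. $\square$

### 3.2 Recovering the original constants.

Suppose $|f_k|\le M_1^*$ and $\ell=\log K>0$. The bound of LD is (2) with $e_n(\delta)$ replaced by
$$\epsilon_n(\delta)=(1+2\delta)\tilde r^2+(1+\delta)r_1\tilde r+2c\,\frac{1+\ell}{m}+\frac{2(1+\delta)M_3\ell}{\sqrt m}\max\left(r_2,\frac{I(r_2>0)}{\sqrt m}\right).$$
Here
$$c=2(1+\delta)^2\left(\frac{2M_1^*}{3}+\frac{M_2}{\delta}\right),\qquad a_0=\frac{4M_1^*}{3}.$$
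The constant $M_3$ equals $3a_0+\sqrt{2/\ell}+b_0$ plus two nonnegative terms that stay bounded as $K\to\infty$, where $b_0$ is the positive root of $x^2/2=1/\ell+a_0x$.

If the bound $M_1^*$ is understood to cover the estimated loss, then $M=M_1^*$. If one assumes only $|h_k-f_k|\le2M_1^*$, then $M=3M_1^*$ suffices. The following comparison includes both cases.

**Proposition 1.** Assume A1, A3, $|f_k|\le M_1^*$ and $|h_k|\le5M_1^*$. Then (2) holds with $\epsilon_n(\delta)$ in place of $e_n(\delta)$.

**Proof.** If $r_2=0$, then $h_k=f_k$ almost everywhere and we may take $M=M_1^*$. In that case $(1+\delta)\gamma\le c$, so $e_n(\delta)\le\epsilon_n(\delta)$.

If $r_2>0$, take $M=5M_1^*$. Then $(1+\delta)\gamma\le c+4(1+\delta)a_0$. Since $b_0=a_0+\sqrt{a_0^2+2/\ell}$, we have $M_3\ge4a_0+2\sqrt{2/\ell}$. The last term of $\epsilon_n(\delta)$ is therefore at least $(1+\delta)(8a_0t+4r_2\sqrt{2t})$. Again $e_n(\delta)\le\epsilon_n(\delta)$. $\square$

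Applying this comparison at both levels of (8) gives the finite sample bounds of Theorem 9 of LD. Their Theorem 7 is the case of one subspace, and their Theorem 5 is the inner selection alone.

The asymptotic assertions of their Theorem 9 follow from Corollary 1. Their remainder $H(n)$ is a maximum that includes $t$, $r_2\ell/\sqrt m$, $r_1^2$ and $r_1\tilde r$, so the remainder in (6) is $O(H(n))$. Their rate conditions concern either
$$\max(t,r_1^2,\ell r_2^2)\qquad\text{or}\qquad\max(\ell t,r_1^2,r_2^2),$$
and both are at least $\rho_n\log2$. For convergence in probability they replace $\tilde r$ by $D_{\tilde k}$ in these conditions, which gives $\rho_n=o_P(D_{\tilde k}^2)$.

Two details of their displays need comment.

- Their Section 16 writes the benchmark with $\hat\eta$ in place of $\eta_0$. The first inequality of (8) holds for either benchmark. For the other assertions we use $\eta_0$, as their Section 15 and their proof of the bound on $\tilde r^2$ do.
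- For general losses they display $4M_1^{*2}\sqrt t$ where we obtain $4M\sqrt t$. Our finite sample bound implies theirs when $M=M_1^*\ge1$. The squared constant cannot hold at all scales, since multiplying a known loss by a factor tending to zero would force $\hat r=\tilde r$.

## 4 Examples concerning the assumptions

LD display A2 as a one-sided bound on the true loss difference, and $r_1$ without absolute values. Examples 1 and 2 show that the inequality is false under that literal reading. Both use a single split and constant candidates, so they are instances of the adaptive estimator with one-point nets. Convergence of $\hat\eta$ to $\eta_0$ does not exclude them, since it places no restriction on any given sample size.

**Example 1 (The bound must be two-sided and must cover the estimated loss).** Let $m\ge2$, let $P_0$ be uniform on $[0,1]$, and divide $[0,1]$ into $m^3$ equal intervals $I_j$. Take one candidate with $f=h=1/m$, and $m^3$ further candidates with
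$$f_j=1,\qquad h_j=1-2m(1_{I_j}-m^{-3}).$$
The true losses satisfy A3 and are bounded by $1$. Moreover, $r_1=0$ and $r_2\le2/\sqrt m$, so the bound of LD is $O(m^{-1}\log m)$. But $P^1h_j<0$ whenever $I_j$ contains a validation point. Hence $\hat r^2=1$.

Now declare these same $h_j$ to be the true loss differences, with known nuisance parameter. They are bounded above by $2$, with mean $1$ and variance at most $2$. The same contradiction results, so an upper bound alone is insufficient.

**Example 2 (The sign of the bias).** Let $m\ge2$, and take two candidates with $f_1=h_1=1/m$, $f_2=1$ and $h_2=0$. Then $\hat r^2=1$ and $r_2=1$. Without absolute values we would have $r_1=\max(-1,0)=0$, and the bound would be $O(m^{-1/2})$.

The last example concerns convergence in probability. For general candidates, the sufficient condition $\rho_n=o_P(D_{\tilde k}^2)$ cannot be weakened to $\rho_n=o_P(D_{\tilde k})$.

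**Example 3 (Bias in expectation and in probability).** Use one split and two candidates, and put $u=m^{-1/2}$ with $m\to\infty$. On an event of probability $\sqrt u$ determined by the training sample, let all four loss differences equal $1$. Off this event, let $f_1=h_1=u$, $f_2=2u$ and $h_2=0$. Then $r_1^2\le4u^{3/2}$, $r_2\le2u$ and $D_{\tilde k}\ge u$, so $\rho_n=o_P(D_{\tilde k})$. Nevertheless, $D_{\hat k}/D_{\tilde k}=2$ with probability tending to one.
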